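\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bet}{\boldsymbol{\beta}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Exact and Stable Recovery\\ for $\ell_q$-analysis Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

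\begin{document}

\maketitle

\begin{abstract}
A vector that becomes sparse under a linear transformation can be estimated from few measurements by $\ell_q$-analysis minimization ($0<q\le 1$). Zhang, Qian and Zhang gave restricted isometry conditions under which this estimate is exact without noise and stable with noise, extending the sharp bound of Cai and Zhang for basis pursuit. We give a short, self-contained proof of their result. It estimates one inner product from above and from below, and it needs no convex decomposition into sparse vectors, no weighted quadratic identity and no tuned parameter. The proof covers the whole range of parameters, with error constants no larger than the original ones. It also closes a gap in the original argument for redundant analysis operators, and shows that the condition for exact recovery already gives stable recovery.
\end{abstract}

\section{Introduction}

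Many problems in statistics and signal processing ask for a vector $\bet^*\in\R^d$ given an observation
\begin{equation}\label{model}
 \y=\X\bet^*+\w,\qquad \|\w\|_2\le\epsilon,
\end{equation}
where $\X\in\R^{m\times d}$ is known and $m$ may be much smaller than $d$. In structured sparse learning, the missing information is supplied by an analysis operator $\D\in\R^{n\times d}$ for which $\D\bet^*$ is sparse or nearly so. One then estimates $\bet^*$ by the $\ell_q$-analysis minimization
\begin{equation}\label{lq}
 \min_{\bet}\ \|\D\bet\|_q^q\quad\text{s.t.}\quad \|\y-\X\bet\|_2\le\epsilon,
\end{equation}
with $0<q\le1$. The main result of \citet{ZQZ2015} is a recovery guarantee for (\ref{lq}) in terms of a restricted isometry constant of $\X$ and the condition number of $\D$. It has a noiseless form (their Theorem~2) and a noisy form (their Theorem~3), and it contains the sharp condition $\delta_{2k}<1/\sqrt2$ of \citet{CaiZhang2014} as a special case.

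This paper gives a simpler proof of both forms. The idea can be seen in the special case just mentioned, where $\D=\I$ and $q=1$. Suppose that $\X\z=\zero$ and $\|\z_{T^c}\|_1\le\|\z_T\|_1=k\alpha$, where $T$ indexes the $k$ largest entries of $\z$ in magnitude. Put $\g=(\I-\X^\top\X)\z_T$, and let $J$ index the $k$ largest entries \emph{of $\g$} outside $T$. The numbers $|z_i|$, $i\notin T$, are at most $\alpha$ and sum to at most $k\alpha$. Hence
\begin{equation}\label{idea}
\begin{aligned}
 \|\z_T\|_2^2=\langle\g,\z\rangle
 &\le\langle\g_T,\z_T\rangle+\alpha\|\g_J\|_1\\
 &\le(\|\g_T\|_2+\|\g_J\|_2)\|\z_T\|_2
 \le\sqrt2\,\delta_{2k}\|\z_T\|_2^2,
\end{aligned}
\end{equation}
since $\|\g_{T\cup J}\|_2\le\delta_{2k}\|\z_T\|_2$. So $\delta_{2k}<1/\sqrt2$ forces $\z=\zero$. Our contributions come from carrying out this computation in general.
\begin{itemize}
\item We prove the exact and the stable recovery theorem for all admissible $q$, orders and condition numbers from one scalar inequality. The error constants are at most those of \citet{ZQZ2015}.
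\item We handle a general $\D$ by changing the matrix $\I-\X^\top\X$ in (\ref{idea}). This avoids a step of the original proof that is not valid when $n>d$.
\item We show that the stronger hypothesis imposed in the noisy case for $q<1$ can be dropped, at the price of different constants.
\end{itemize}

\subsection{Related Work}

For $\D=\I$ and $q=1$, \citet{CaiZhang2014} proved that $\delta_{(t+1)k}<\sqrt{t/(t+1)}$ suffices for recovery, and that this is sharp for $t\ge1/3$. They show by induction that the small entries of the error form a convex combination of sparse vectors, a decomposition also found by \citet{XuXu2013}. They then insert these vectors into a weighted quadratic identity and tune a parameter $\mu$. \citet{Ranjan2019} derived the robust null space property under the same condition, using the same tuned parameter. Recently, \citet{Zhang2026} obtained the sharp thresholds for the vector and matrix lasso. The constant $\omega$ of our Corollary~\ref{cor:weak}, for $\D=\I$ and $q=1$, appears in that work.

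\citet{SongXia2014} carried the method of Cai and Zhang over to $q<1$ by decomposing the entrywise $q$-th power of the error. They obtained the case $\D=\I$ of Theorem~\ref{thm:exact} below. They also proved stability under the same condition when the constraint radius is enlarged by a term depending on the signal. For $q<1$ this condition is not optimal in general; see \citet{ZhangLi2019}.

For tight frames, \citet{Candes2011} introduced the D-RIP. With $q=1$, \citet{Baker2013} obtained the condition $\delta_{2k}<2/3$ and \citet{ZhangLi2015} obtained $\delta_{2k}<1/\sqrt2$. \citet{ZQZ2015} treated general $\D$ and $q$ with the decomposition and the quadratic identity. Theirs is the only earlier argument we know for the theorem in this generality.

Several of our ingredients are borrowed. The splitting of the error at a threshold is that of \citet{CaiZhang2014} and \citet{SongXia2014}. Pairing the large entries of the error with the whole error goes back to \citet{Candes2008}, and \citet{Baker2013} uses a tight frame version of it. Reading the restricted isometry property as a bound on the principal submatrices of $\I-\X^\top\X$ is standard, notably for thresholding algorithms, and so is the cone inequality \citep{FoucartRauhut2013}. The first inequality in (\ref{idea}) is a finite bathtub principle \citep[Theorem~1.14]{LiebLoss2001}. It is the dual counterpart of the convex decomposition, but its proof takes one line. What we believe to be new is the observation that, applied to $\g$, it reaches the sharp constant with no further device.

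\section{Preliminaries}

For a vector $\z$ and an index set $S$, the vector $\z_S$ agrees with $\z$ on $S$ and is zero elsewhere. ``Largest entries'' always refers to magnitude, with ties broken arbitrarily. We write $\sigma_k(\z)_q=\|\z_{T^c}\|_q$, where $T$ indexes the $k$ largest entries of $\z$. For $0<q\le1$ and $x,y\ge0$ we use the elementary inequalities
\begin{equation}\label{elem}
 x+y\le(x^q+y^q)^{1/q}\le2^{1/q-1}(x+y),\qquad
 \|\z_S\|_q^q\le|S|^{1-q/2}\|\z_S\|_2^q .
\end{equation}

In all that follows, $\D$ has full column rank, extreme singular values $\sigma_{\max}$ and $\sigma_{\min}$, and condition number $\kappa=\sigma_{\max}/\sigma_{\min}$. Its pseudoinverse satisfies $\D^+\D=\I$, and $\D\D^+$ is the orthogonal projection onto the range of $\D$. We fix $q\in(0,1]$, an integer $1\le k\le n$, and $t>0$ such that $r=t^qk$ is an integer.

\begin{definition}\label{def:rip}
The restricted isometry constant $\delta=\delta_{(t^q+1)k}$ is the least nonnegative number such that
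\[
 (1-\delta)\|\x\|_2^2\le\|\X\x\|_2^2\le(1+\delta)\|\x\|_2^2
\]
for every $\x$ in $\mathcal A=\{\D^+\bv:\bv\in\R^n,\ \|\bv\|_0\le k+r\}$.
\end{definition}

\begin{remark}\label{rem:set}
The statements in \citet{ZQZ2015} print $\D\bv$ in the definition of $\mathcal A$, although $\X$ cannot act on that vector unless $n=d$. Their proofs, in the appendix included with the arXiv source, apply the property to $\D^+\bv$, as we do. For a Parseval frame $\D^+=\D^\top$, and this is the usual D-RIP. For general $\D$, the theorems would be false with $\D\bv$ or $\D^\top\bv$ in place of $\D^+\bv$; see Appendix~\ref{app:example}.
\end{remark}

Given $\rho>0$, the recovery condition of \citet{ZQZ2015} is
\begin{equation}\label{cond}
 \delta<\frac{\rho(1-\kappa^4)+\kappa^2\sqrt{4\rho+1}}{\rho(\kappa^2+1)^2+\kappa^2}.
\end{equation}
It takes a shorter form in terms of
\[
 a=\frac{1-\delta}{\sigma_{\max}^2},\quad
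 b=\frac{1+\delta}{\sigma_{\min}^2},\quad
 \theta=\frac{b-a}{b+a},\quad
 \gamma=\frac{2\sqrt b}{a+b},\quad
 s=\sqrt{4\rho+1}.
\]
Indeed, put $\kappa_\pm=\kappa^2\pm1$. Cancelling the factor $(s\kappa_++\kappa_-)/4$ turns the right side of (\ref{cond}) into $(\kappa_+-s\kappa_-)/(s\kappa_+-\kappa_-)$, while $\theta=(\kappa_-+\kappa_+\delta)/(\kappa_++\kappa_-\delta)$. Therefore
\begin{equation}\label{cond2}
 \text{condition (\ref{cond}) holds if and only if}\quad \theta s<1 .
\end{equation}
In particular, (\ref{cond}) implies $\theta<1$ and hence $\delta<1$. The original statements also assume $\kappa^2<(2\rho+1+s)/(2\rho)$. This says only that the right side of (\ref{cond}) is positive, so we omit it.

\section{Main Results}

We now state the two forms of the recovery theorem and compare the new proof with the earlier one. Complete proofs are in the appendix.

\subsection{Exact Recovery without Noise}

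The first statement is Theorem~2 of \citet{ZQZ2015}.

\begin{theorem}\label{thm:exact}
Suppose that (\ref{cond}) holds with $\rho=t^{q-2}/4$. If $\|\D\bet^*\|_0\le k$ and $\y=\X\bet^*$, then problem (\ref{lq}) with $\epsilon=0$ has $\bet^*$ as its only solution.
\end{theorem}

For a tight frame we have $\theta=\delta$, and the condition reads $\delta<1/\sqrt{1+t^{q-2}}$. By (\ref{cond2}), the only effect of a condition number $\kappa>1$ on this inequality is to replace $\delta$ by $\theta$.

\subsection{Stable Recovery with Noise}

Next we allow noise, and we no longer ask $\D\bet^*$ to be sparse.

\begin{theorem}\label{thm:stable}
Suppose that (\ref{cond}) holds with $\rho=4^{1/q-2}t^{q-2}$, and let $\y$ be given by (\ref{model}). Then every solution $\hat\bet$ of (\ref{lq}) satisfies
\begin{align}
 \|\D\hat\bet-\D\bet^*\|_q^q&\le2C_1^qk^{1-q/2}\epsilon^q+2(2C_2^q+1)\,\sigma_k(\D\bet^*)_q^q,\label{errq}\\
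 \|\hat\bet-\bet^*\|_2&\le\frac{2C_1}{\sigma_{\min}}\,\epsilon
 +\frac{2^{1/q}(2C_2+1)}{\sigma_{\min}}\,\frac{\sigma_k(\D\bet^*)_q}{k^{1/q-1/2}},\label{err2}
\end{align}
where
\[
 C_1=\frac{2\gamma}{1-\theta s},\qquad
 C_2=\frac{2\theta\sqrt\rho}{\sqrt{1-\theta^2}-2\theta\sqrt\rho}.
\]
\end{theorem}

Both denominators are positive by (\ref{cond2}). Theorem~3 of \citet{ZQZ2015} asserts (\ref{errq}) and (\ref{err2}) under the same hypothesis, with constants that involve a parameter $\mu>0$. Writing $\Delta=\kappa^2(1+\delta)-(1-\delta)$, they are
\begin{gather*}
 c_0=(\tfrac12-\mu)^2\kappa^2(1+\delta)-\tfrac14(1-\delta)+\rho\mu^2\Delta,\\
 c_1=\frac{2\kappa(\mu-\mu^2)\sqrt{1+\delta}\,\sigma_{\max}}{-c_0},\qquad
 c_2=\frac{2\rho\mu^2\Delta+\sqrt{-c_0\rho\mu^2\Delta}}{-c_0},
\end{gather*}
where $\mu$ is chosen to make $c_0$ negative. No choice of $\mu$ improves on Theorem~\ref{thm:stable}.

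\begin{corollary}\label{cor:const}
Under the hypothesis of Theorem~\ref{thm:stable}, the choice $\mu=1/(1+s)$ gives $c_0<0$. For every $\mu>0$ with $c_0<0$ we have $C_1\le c_1$ and $C_2\le c_2$. Hence (\ref{errq}) and (\ref{err2}) hold with $c_1,c_2$ in place of $C_1,C_2$.
\end{corollary}

\subsection{Benefits of the Direct Argument}

Table~\ref{tab:steps} lists what replaces each step of the earlier proof. In particular, the restricted isometry argument is made only once, in Lemma~\ref{lem:key}, and both theorems are read off from it.

\begin{table}[ht]
\caption{Steps of the Two Proofs}
\label{tab:steps}
\begin{center}
\small
\begin{tabular}{p{0.17\linewidth}p{0.37\linewidth}p{0.33\linewidth}}
\hline
Step & \citet{ZQZ2015} & This paper\\
\hline
Small entries & convex decomposition, quoted from \citet{CaiZhang2014} & the one-line bound (\ref{bathtub})\\
Exponent $q$ & entrywise powers and a diagonal rescaling & $\min(x,\alpha)\le\alpha^{1-q}x^q$\\
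Isometry & weighted quadratic identity over a family of vectors & one submatrix and Cauchy--Schwarz\\
Threshold & optimization over $\mu$ & $N\le\theta sN$\\
$\ell_2$ error & a quoted lemma on power sums & $\|\bv\|_2^2\le\|\bv\|_\infty^{2-q}\|\bv\|_q^q$\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{remark}
The earlier proof uses $\|\D^+\bv\|_2\ge\|\bv\|_2/\sigma_{\max}$ for sparse vectors $\bv$ that need not lie in the range of $\D$. This inequality can fail when $n>d$. For example, if $\D^\top=[\,\I\ \ \I\,]/\sqrt2$, then $\sigma_{\max}=1$, but $\D^+$ maps each coordinate vector to a vector of length $1/\sqrt2$. Our proof needs no lower bound on $\|\D^+\bv\|_2$ in terms of $\|\bv\|_2$.
\end{remark}

For $q<1$, the hypothesis of Theorem~\ref{thm:stable} is stronger than that of Theorem~\ref{thm:exact}. The same scalar inequality shows that the weaker one is enough for stability.

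\begin{corollary}\label{cor:weak}
Suppose that (\ref{cond}) holds with $\rho=t^{q-2}/4$, and let $\y$ be given by (\ref{model}). Then $\omega=\theta t^{q/2-1}/\sqrt{1-\theta^2}$ is less than $1$. With $M=2^{1/q-1}(1-\omega^q)^{-1/q}$, every solution of (\ref{lq}) satisfies (\ref{errq}) and (\ref{err2}) with $C_1$ replaced by $2\gamma M/(1-\theta)$ and $C_2$ replaced by $\omega M$.
\end{corollary}

For example, when $\kappa=t=1$ and $q=1/2$, the condition for stable recovery improves from $\delta_{2k}<1/\sqrt5$ to $\delta_{2k}<1/\sqrt2$.

\section{Conclusion}

We have derived the exact and stable recovery guarantees of \citet{ZQZ2015} by estimating a single inner product in two ways. The simplification comes from choosing the coordinates on which to apply the restricted isometry property according to the vector $\g$, so that the error never has to be decomposed into a family of sparse vectors. The argument applies to redundant analysis operators, loses nothing in the constants, and gives stability under the noiseless condition.

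\appendix

\section*{Appendix}

\section{The Proof of Theorem~\ref{thm:exact}}

The first lemma is the general form of (\ref{idea}).

\begin{lemma}\label{lem:key}
Assume $\delta<1$. Let $\h\in\R^d$, $\z=\D\h$ and $|T|=k$. There is a number $N\ge\|\z_T\|_2$ such that
\[
 N\le\theta\sqrt{N^2+r^{1-2/q}\|\z_{T^c}\|_q^2}+\gamma\|\X\h\|_2 .
\]
\end{lemma}

\begin{proof}
Consider the symmetric matrix
\[
 \E=\D\D^+-\frac{2}{a+b}(\X\D^+)^\top\X\D^+ .
\]
If $\|\bv\|_0\le k+r$, Definition~\ref{def:rip} gives
\begin{equation}\label{ab}
 a\|\D\D^+\bv\|_2^2\le\|\X\D^+\bv\|_2^2\le b\|\D\D^+\bv\|_2^2\le b\|\bv\|_2^2,
\end{equation}
and so $|\bv^\top\E\bv|\le\theta\|\D\D^+\bv\|_2^2\le\theta\|\bv\|_2^2$. Thus every principal submatrix of $\E$ of order at most $k+r$ has spectral norm at most $\theta$.

Put $\alpha=r^{-1/q}\|\z_{T^c}\|_q$, $H=T\cup\{i:|z_i|>\alpha\}$ and $j=r-|H\setminus T|$. Since
\[
 \alpha|H\setminus T|+\|\z_{H^c}\|_1=\sum_{i\notin T}\min(|z_i|,\alpha)\le\alpha^{1-q}\|\z_{T^c}\|_q^q=r\alpha,
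\]
we have $j\ge0$ and $\|\z_{H^c}\|_1\le j\alpha$. (If $\alpha=0$, then $H=T$ and both claims are trivial.) Set
\[
 N=\|\z_H\|_2,\qquad \g=\E\z_H .
\]
Let $J$ index the $j$ largest entries of $\g$ outside $H$, or all of them if there are fewer than $j$. Then $S=H\cup J$ has at most $k+r$ elements, so $\|\g_S\|_2\le\theta N$.

Let $\tau=\|\g_{S^c}\|_\infty$, which is zero if $|J|<j$. We have $|g_i|\ge\tau$ on $J$, $|g_i|\le\tau$ outside $S$, and $|z_i|\le\alpha$ outside $H$. Hence
\begin{equation}\label{bathtub}
 \sum_{i\notin H}|g_i||z_i|\le\alpha\sum_{i\in J}(|g_i|-\tau)+\tau\|\z_{H^c}\|_1\le\alpha\|\g_J\|_1 .
\end{equation}
As $|J|\le r$, the Cauchy--Schwarz inequality now gives
\[
 \langle\g,\z\rangle\le N\|\g_H\|_2+\alpha\sqrt r\,\|\g_J\|_2
 \le\|\g_S\|_2\sqrt{N^2+r\alpha^2}\le\theta N\sqrt{N^2+r\alpha^2}.
\]
On the other hand, $\D^+\z=\h$ and $\D\D^+\z=\z$, so (\ref{ab}) gives
\[
 \langle\g,\z\rangle=\langle\z_H,\E\z\rangle
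 =N^2-\frac{2}{a+b}\langle\X\D^+\z_H,\X\h\rangle\ge N^2-\gamma N\|\X\h\|_2 .
\]
Compare the two bounds and divide by $N$. If $N=0$, there is nothing to prove.
\end{proof}

We combine this with the usual cone inequality.

\begin{lemma}\label{lem:cone}
Assume $\delta<1$ and (\ref{model}). Let $\hat\bet$ be feasible for (\ref{lq}), with $\|\D\hat\bet\|_q\le\|\D\bet^*\|_q$. Let $T$ index the $k$ largest entries of $\z=\D(\hat\bet-\bet^*)$, and put $P=2^{1/q}k^{1/2-1/q}\sigma_k(\D\bet^*)_q$. There is a number $N\ge\|\z_T\|_2$ such that
\begin{gather}
 \|\z_T\|_q^q\le k^{1-q/2}N^q,\qquad \|\z_{T^c}\|_q^q\le k^{1-q/2}(N^q+P^q),\label{cone}\\
 N\le\theta\sqrt{N^2+t^{q-2}(N^q+P^q)^{2/q}}+2\gamma\epsilon.\label{master}
\end{gather}
\end{lemma}

\begin{proof}
Take $N$ from Lemma~\ref{lem:key} with $\h=\hat\bet-\bet^*$. Let $U$ index the $k$ largest entries of $\bu=\D\bet^*$. By the triangle inequality for $\|\cdot\|_q^q$,
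\[
 \|\bu\|_q^q\ge\|\bu+\z\|_q^q\ge\|\bu_U\|_q^q-\|\z_U\|_q^q+\|\z_{U^c}\|_q^q-\|\bu_{U^c}\|_q^q,
\]
that is, $\|\z_{U^c}\|_q^q\le\|\z_U\|_q^q+k^{1-q/2}P^q$. Replacing $U$ by $T$ can only decrease the left side and increase the right side. With (\ref{elem}), this gives (\ref{cone}). To obtain (\ref{master}), insert (\ref{cone}), $(r/k)^{1-2/q}=t^{q-2}$ and $\|\X\h\|_2\le2\epsilon$ into Lemma~\ref{lem:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\hat\bet$ be feasible, with $\|\D\hat\bet\|_q\le\|\D\bet^*\|_q$. Here $P=\epsilon=0$ and $s^2=1+t^{q-2}$, so (\ref{master}) reads $N\le\theta sN$. By (\ref{cond2}), $N=0$. The largest entries of $\z$ therefore vanish, so $\z=\zero$ and $\hat\bet=\bet^*$.
\end{proof}

\section{The Proof of Theorem~\ref{thm:stable}}

\begin{proof}
Since $\bet^*$ is feasible, Lemma~\ref{lem:cone} applies to $\hat\bet$. By (\ref{elem}) and (\ref{master}),
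\[
 N\le f(N)+2\gamma\epsilon,\qquad\text{where}\quad f(x)=\theta\sqrt{x^2+4\rho(x+P)^2}.
\]
The function $f$ is $\theta s$-Lipschitz, by the triangle inequality in $\R^2$. It fixes $C_2P$, because $C_2\sqrt{1-\theta^2}=2\theta\sqrt\rho\,(C_2+1)$. So either $N\le C_2P$, or $N-C_2P\le\theta s(N-C_2P)+2\gamma\epsilon$. In both cases
\begin{equation}\label{head}
 N\le C_1\epsilon+C_2P .
\end{equation}
From (\ref{cone}) and $\|\z_{T^c}\|_\infty\le N/\sqrt k$ we get
\begin{align*}
 \|\z\|_q^q&\le k^{1-q/2}(2N^q+P^q),\\
 \|\z\|_2^2&\le N^2+\|\z_{T^c}\|_\infty^{2-q}\|\z_{T^c}\|_q^q\le2N^2+N^{2-q}P^q\le(2N+P)^2,
\end{align*}
where the last step uses $N^{2-q}P^q\le N^2+P^2$. Now substitute (\ref{head}). The first line gives (\ref{errq}), since $N^q\le C_1^q\epsilon^q+C_2^qP^q$. The second gives (\ref{err2}), since $\|\hat\bet-\bet^*\|_2\le\|\z\|_2/\sigma_{\min}$.
\end{proof}

\section{The Proof of Corollary~\ref{cor:const}}

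\begin{proof}
Put $W=\sigma_{\max}^2(a+b)/2$, so that $1-\delta=W(1-\theta)$ and $\kappa^2(1+\delta)=W(1+\theta)$. With $\nu=(1-\mu)/\mu$, substitution gives
\[
 -c_0=W\mu^2G,\qquad G=\nu-\frac\theta2(\nu^2+s^2).
\]
For $\mu=1/(1+s)$ we have $\nu=s$ and $G=s(1-\theta s)>0$. Whenever $G>0$, we have $\nu>0$ and
\[
 c_1=\frac{2\gamma\nu}{G},\qquad c_2=2p+\sqrt p,\qquad\text{where}\quad p=\frac{2\rho\theta}{G}.
\]
Since $G\le\nu(1-\theta s)$, we get $C_1\le c_1$. Next, the fixed point equation for $C_2$ and the inequality $xy\le(x^2+y^2)/2$ give
\[
 \nu C_2^2=\theta\,\nu C_2\sqrt{C_2^2+4\rho(C_2+1)^2}\le\frac\theta2(\nu^2+s^2)C_2^2+2\rho\theta(2C_2+1).
\]
Thus $C_2^2\le p(2C_2+1)$, and so $C_2\le p+\sqrt{p^2+p}\le c_2$.
\end{proof}

\section{The Proof of Corollary~\ref{cor:weak}}

\begin{proof}
By (\ref{cond2}), $\theta^2(1+t^{q-2})<1$, which means $\omega<1$. Take $N$ and $P$ from Lemma~\ref{lem:cone}, and put $R=(N^q+P^q)^{1/q}$. The function $x\mapsto\theta\sqrt{x^2+t^{q-2}R^2}$ is $\theta$-Lipschitz and fixes $\omega R$. As in the proof of (\ref{head}), inequality (\ref{master}) yields $N\le\omega R+2\gamma\epsilon/(1-\theta)$. Taking $q$-th powers,
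\[
 (1-\omega^q)N^q\le(\omega P)^q+\Big(\frac{2\gamma\epsilon}{1-\theta}\Big)^q .
\]
By (\ref{elem}), this gives (\ref{head}) with the stated constants. The rest of the proof of Theorem~\ref{thm:stable} is unchanged.
\end{proof}

\section{The Example for Remark~\ref{rem:set}}\label{app:example}

This example concerns only the reading of the hypothesis and is not used above. Let $n=d\ge3$ and $k=t=1$. Put $\eta=(d-1)^{-1/4}$, and take the orthonormal vectors $\e=(1,0,\dots,0)^\top$ and $\bu=\eta^2(0,1,\dots,1)^\top$. Define
\[
 \A=\I-\eta^{-1}(\e+\eta\bu)\bu^\top,\quad
 \D=\big(\I+\eta(\e\bu^\top+\bu\e^\top)\big)^{-1/2},\quad
 \X=\A\D^{-1}.
\]
Then $\D=\D^\top$. If $\|\bv\|_0\le2$, then $|\bu^\top\bv|\le\sqrt2\,\eta^2\|\bv\|_2$, and hence $\|\X\D\bv-\bv\|_2\le2\eta\|\bv\|_2$. As $d\to\infty$, the spectral norm of $\D-\I$ tends to $0$. So the restricted isometry constant of $\X$ over $\{\D\bv:\|\bv\|_0\le2\}$ tends to $0$, while the right side of (\ref{cond}) tends to $1/s>0$. Yet $\bet^*=\D^{-1}\e$ has $\|\D\bet^*\|_0=1$ and $\X\bet^*=\A(\e+\eta\bu)=\zero$, so (\ref{lq}) with $\epsilon=0$ returns $\zero$ instead of $\bet^*$.

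\end{document}
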